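# Brown's (in)admissibility criterion without bounded risk: arbitrary scale mixtures of Gaussian priors and general shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown (1971) showed that a generalized Bayes estimator of a normal mean is admissible exactly when its marginal density is recurrent, provided that a boundedness condition holds. Maruyama and Strawderman (2021) gave a direct proof for a three-parameter family of Gaussian scale mixtures. We show that Brown's integral test is necessary and sufficient for every mixing measure. More generally, recurrence characterizes admissibility of every generalized Bayes estimator that shrinks toward a Lipschitz target, with no symmetry assumption. Both results follow from a theorem for arbitrary priors: an estimator with marginal $m$ and finite risk function $R$ is admissible whenever $m(1+R)$ is recurrent. No smaller power of $1+R$ suffices, in any dimension.

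## 1. Introduction

Brown (1971) reduced admissibility in the normal location problem to a question of recurrence, under a side condition that excludes many estimators with unbounded risk. This paper removes the side condition for shrinkage estimators and replaces it, for arbitrary priors, by an explicit weight.

Let $X\sim N_d(\mu,I)$, $d\ge1$, with density $\phi(x-\mu)$, and let $R(\mu,\delta)=E_\mu\|\delta(X)-\mu\|^2$. A prior is a nonzero Borel measure $\Pi$ whose marginal
$$m(x)=\int\phi(x-\mu)\,\Pi(d\mu)$$
is finite for all $x$. We write $E[\,\cdot\mid x]$ for expectation over a draw $\eta$ from the posterior given $X=x$. The generalized Bayes estimator and its risk are
$$\delta_\Pi(x)=E[\eta\mid x]=x+\nabla\log m(x),\qquad R(\mu)=R(\mu,\delta_\Pi).$$
The function $\psi(x)=\log m(x)+\|x\|^2/2$ is smooth and convex. Its gradient is $\delta_\Pi$ and its Hessian is the posterior covariance matrix.

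Call a positive continuous function $w$ *recurrent* if there are a ball $B_0$ and compactly supported Lipschitz functions $u_i$ such that
$$0\le u_i\le1,\qquad u_i=1\text{ on }B_0,\qquad \int\|\nabla u_i\|^2w\,dx\to0. \tag{1.1}$$
For $w=m$ this is the capacity form of recurrence of Brown's diffusion (Brown, 1971, Theorem 4.3.1). If $w$ is a function of $t=\|x\|^2$, it is equivalent to $\int_1^\infty dt/\{t^{d/2}w(t)\}=\infty$; see Lemma B.3. Brown's Theorem 5.1.1 contains the following statement.

> **Theorem (Brown).** If $m$ is not recurrent, $\delta_\Pi$ is inadmissible. If $m$ is recurrent and $\|\delta_\Pi(x)-x\|$ is bounded on the closed convex hull of the support of $\Pi$, then $\delta_\Pi$ is admissible.

Some side condition is needed, as Brown (1979) showed for $d=1$. Srinivasan (1981) relaxed it, working essentially with bounded posterior variance. Brown and Hwang (1982) and Maruyama and Takemura (2008) gave sufficient conditions in terms of a regular prior density. Eaton (1992, 2001) gave sufficient conditions in terms of Markov chains on the parameter space. Johnstone (2019) surveys the subject. The recent geometric tests of Roshka (2026) retain boundedness of $\nabla\log m$ on the admissible side.

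Maruyama and Strawderman (2021) considered the scale mixtures
$$\Pi=\int_{[0,\infty)}N_d(0,gI)\,G(dg),\qquad 0<\int\frac{G(dg)}{(g+1)^{d/2}}<\infty. \tag{1.2}$$
Here $m(x)=(2\pi)^{-d/2}m_G(\|x\|^2)$, where
$$m_G(t)=\int(g+1)^{-d/2}\exp\Big(-\frac{t}{2(g+1)}\Big)G(dg).$$
Their main theorem says that Brown's integral decides admissibility when $G$ has density
$$\pi(g)=(g+1)^a\{g/(g+1)\}^b\{\log(g+1)+1\}^c.$$
These estimators all have bounded risk. For general $G$ they proved that $\int G(dg)/(g+1)<\infty$ is sufficient. Our first result settles the whole class (1.2).

**Theorem 1.1.** *For every mixing measure $G$ satisfying (1.2), $\delta_\Pi$ is admissible if and only if*
$$\int_1^\infty\frac{dt}{t^{d/2}m_G(t)}=\infty. \tag{1.3}$$

Neither the mixture form nor spherical symmetry is essential.

**Theorem 1.2.** *Let $\Pi$ be any prior. Suppose that, for some $0\le K<\infty$, either*
$$\|\delta_\Pi(x)-\tau(x)\|^2\le\|x-\tau(x)\|^2+K\quad\text{for all }x, \tag{1.4}$$
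*where $\tau:\mathbb R^d\to\mathbb R^d$ is some Lipschitz map, or*
$$\|\delta_\Pi(x)-x\|\le K\{1+\operatorname{dist}(x,\operatorname{supp}\Pi)\}\quad\text{for all }x. \tag{1.5}$$
*Then $\delta_\Pi$ is admissible if and only if $m$ is recurrent.*

In (1.4), the choice $\tau(x)=x$ is the case of bounded $\nabla\log m$, and $\tau=\delta_\Pi$ is the case of bounded posterior variance. The choice $\tau=0$ covers every generalized Bayes estimator with $\|\delta_\Pi(x)\|\le\|x\|$. Condition (1.5) is strictly weaker than Brown's convex hull condition; see Remark 3.3.

Theorem 1.2 follows from a result with no growth condition. If $R$ is finite everywhere, then it is continuous, and so is
$$\kappa(y)=1+R(y)\,E\Big[\frac1{1+\|\eta-y\|^2}\,\Big|\,y\Big]\ \le\ 1+R(y). \tag{1.6}$$

**Theorem 1.3.** *Let $\Pi$ be any prior for which $R$ is finite everywhere. If $m\kappa$ is recurrent, and in particular if $m(1+R)$ is recurrent, then $\delta_\Pi$ is admissible.*

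Theorem 3.1 below shows that neither $\kappa$ nor $1+R$ can be replaced here by a power less than one.

Section 2 treats inadmissibility. Section 3 proves the three theorems and discusses their sharpness. The sharpness construction and the analytic lemmas are in the appendices. Throughout, $C$ is a finite constant that may change from line to line, and $\chi_n(x)=\min\{1,(2-\|x\|/n)_+\}$.

## 2. Inadmissibility

The necessity of recurrence is Brown's result. We include a short proof for completeness. It is a weak, multivariate form of the Riccati argument of DasGupta and Strawderman (1997).

**Theorem 2.1 (Brown, 1971).** *If $m$ is not recurrent, then $\delta_\Pi$ is inadmissible.*

*Proof.* Let $\mathcal U$ be the convex set of compactly supported Lipschitz functions with values in $[0,1]$ that equal $1$ on the unit ball. Put $\mathcal E(u)=\int\|\nabla u\|^2m\,dx$. By assumption, $e_0=\inf_{\mathcal U}\mathcal E>0$.

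By the parallelogram law, the gradients of a minimizing sequence $u_i$ converge in $L^2(m)$. Since $u_i-u_j$ vanishes on the unit ball, the Poincaré inequality on balls gives $u_i\to u$ in $H^1_{\rm loc}$, with $0\le u\le1$ and $\mathcal E(u)=e_0$.

Let $\zeta\ge0$ be Lipschitz with compact support, and let $t>0$. Then $\min(u_i+t\zeta,1)\in\mathcal U$, so $\mathcal E(u_i+t\zeta)\ge e_0$. Letting $i\to\infty$ and then $t\downarrow0$ gives
$$\int\nabla u\cdot\nabla\zeta\;m\,dx\ge0. \tag{2.1}$$
By mollification, (2.1) holds for all nonnegative compactly supported $\zeta\in H^1$.

Set $v=\nabla u/(1+u)$, which is not zero almost everywhere. Take $\zeta=\chi_n^2\phi(x-\mu)/\{m(1+u)\}$. Since $\nabla\log\{\phi(x-\mu)/m\}=\mu-\delta_\Pi$, (2.1) becomes
$$E_\mu\big[\chi_n^2\{\|v\|^2+v\cdot(\delta_\Pi-\mu)\}\big]\le2E_\mu[\chi_nv\cdot\nabla\chi_n].$$
Suppose $R(\mu)<\infty$. The Cauchy–Schwarz inequality gives $\{E_\mu\chi_n^2\|v\|^2\}^{1/2}\le R(\mu)^{1/2}+2/n$, so $E_\mu\|v\|^2<\infty$. Letting $n\to\infty$, we obtain $E_\mu[\|v\|^2+v\cdot(\delta_\Pi-\mu)]\le0$. Hence
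$$R(\mu,\delta_\Pi+v)\le R(\mu)-E_\mu\|v\|^2<R(\mu).$$
Thus $\delta_\Pi+v$ dominates $\delta_\Pi$ unless $R\equiv\infty$, in which case $X$ does. ∎

## 3. Admissibility

Subsection 3.1 sets up Blyth's method, and Subsection 3.2 proves Theorem 1.3. Subsection 3.3 derives Theorems 1.2 and 1.1. Subsection 3.4 concerns sharpness.

### 3.1. Blyth's method

Assume that $R$ is finite everywhere. Consider measurable functions $h$ with
$$0<h\le1,\qquad\int h^2(1+R)\,d\Pi<\infty. \tag{3.1}$$
Let $m_h$ and $\delta_h$ be the marginal and the Bayes estimator for the finite prior $h^2\Pi$. The difference of Bayes risks is
$$\Delta(h)=\int\{R(\mu)-R(\mu,\delta_h)\}h^2(\mu)\,\Pi(d\mu)=\int\|\delta_\Pi-\delta_h\|^2m_h\,dx.$$
We use the following version of the argument of Blyth (1951).

**Lemma 3.1.** *Suppose that each $h_i$ satisfies (3.1), that $h_i\to1$ $\Pi$-almost everywhere, and that $\Delta(h_i)\to0$. Then $\delta_\Pi$ is admissible.*

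*Proof.* Let $R(\cdot,\delta')\le R$ and put $\delta''=(\delta'+\delta_\Pi)/2$. Then $R(\mu,\delta'')\le R(\mu)-\frac14E_\mu\|\delta'-\delta_\Pi\|^2$. Since $\delta_{h_i}$ is Bayes,
$$\tfrac14\int E_\mu\|\delta'-\delta_\Pi\|^2\,h_i^2(\mu)\,\Pi(d\mu)\le\Delta(h_i).$$
By Fatou's lemma, $E_\mu\|\delta'-\delta_\Pi\|^2=0$ for some $\mu$. So $\delta'=\delta_\Pi$ almost everywhere. ∎

Define the posterior second moment about $y$ by
$$V(x,y)=E[\|\eta-y\|^2\mid x]=\|\delta_\Pi(x)-y\|^2+\operatorname{div}\delta_\Pi(x). \tag{3.2}$$
The first step in the next proof, which bounds $\Delta(h)$ by a form in two posterior draws, is due to Eaton (1992, 2001).

**Lemma 3.2.** *For $h$ satisfying (3.1) and any bounded measurable $u$,*
$$\Delta(h)\le4\iint\{h(\mu)-u(x)\}^2V(x,\mu)\,\phi(x-\mu)\,dx\,\Pi(d\mu).$$

*Proof.* Fix $x$, and let $\eta,\eta'$ be independent posterior draws. Then $m_h=mE[h^2(\eta)\mid x]$ and
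$$\delta_h-\delta_\Pi=\frac{E[\{h^2(\eta)-h^2(\eta')\}(\eta-\eta')\mid x]}{2E[h^2(\eta)\mid x]}.$$
Factor the difference of squares and apply the Cauchy–Schwarz inequality. This gives
$$\|\delta_h-\delta_\Pi\|^2m_h\le m\,E\big[\{h(\eta)-h(\eta')\}^2\|\eta-\eta'\|^2\mid x\big].$$
Now $\{h(\eta)-h(\eta')\}^2\le2\{h(\eta)-u(x)\}^2+2\{h(\eta')-u(x)\}^2$. So the right side is at most $4mE[\{h(\eta)-u(x)\}^2V(x,\eta)\mid x]$. Integrate over $x$. ∎

### 3.2. An admissibility result for arbitrary priors

For spherically symmetric priors, Theorem 1.3 and Lemma B.3 give the following test. It reduces to Brown's when the risk is bounded.

**Corollary 3.1.** *Let $\Pi$ be spherically symmetric with $R$ finite, and regard $m$ and $R$ as functions of the squared norm $t$ of their argument. Then $\delta_\Pi$ is admissible if*
$$\int_1^\infty\frac{dt}{t^{d/2}m(t)\{1+R(t)\}}=\infty.$$

As in Brown (1971), we obtain $h$ by averaging a test function on the sample space. The new points are that the average is weighted by $1+V$, and that this weight satisfies a Poincaré inequality whose constant does not depend on the prior.

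*Proof of Theorem 1.3.* In this proof $C$ depends only on $d$. Let $u$ be one of the functions in (1.1) for $w=m\kappa$, and define
$$h(\mu)=\frac{\int u(x)\{1+V(x,\mu)\}\phi(x-\mu)\,dx}{\int\{1+V(x,\mu)\}\phi(x-\mu)\,dx}. \tag{3.3}$$
The denominator is finite by Lemma B.1, and it is at least $1+R(\mu)$ by (3.2). Clearly $0<h\le1$. Jensen's inequality and the identity $E[V(x,\eta)\mid x]=2\operatorname{div}\delta_\Pi(x)$ give
$$\int h^2(1+R)\,d\Pi\le\int u^2(1+2\operatorname{div}\delta_\Pi)\,m\,dx<\infty,$$
because $u$ has compact support. So (3.1) holds.

Fix $\mu$. We have $V(x,\mu)\le2V(x,y)+2\|y-\mu\|^2$. By Lemma B.1, the functions
$$W(x)=1+V(x,\mu),\qquad Q(y)=C\{1+R(y)+\|y-\mu\|^2\}$$
therefore satisfy the hypotheses of Lemma B.2. Those hypotheses are translation invariant, so we may apply the lemma with the origin moved to $\mu$. The infimum in the lemma is attained at $h(\mu)$. Thus
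$$\int\{u(x)-h(\mu)\}^2\{1+V(x,\mu)\}\phi(x-\mu)\,dx\le C\int\|\nabla u(y)\|^2\Big\{1+\frac{R(y)}{1+\|y-\mu\|^2}\Big\}\phi(y-\mu)\,dy.$$
Integration with respect to $\Pi$ yields
$$\iint\{u(x)-h(\mu)\}^2\{1+V(x,\mu)\}\phi(x-\mu)\,dx\,\Pi(d\mu)\le C\int\|\nabla u\|^2m\kappa\,dy. \tag{3.4}$$

Apply (3.4) to $u_i$ and the corresponding $h_i$. The right side tends to zero, so $\Delta(h_i)\to0$ by Lemma 3.2. Restricting the left side to $x\in B_0$ shows that
$$\int\{1-h_i(\mu)\}^2P_\mu(X\in B_0)\,\Pi(d\mu)\to0.$$
Hence $h_i\to1$ $\Pi$-almost everywhere along a subsequence, and Lemma 3.1 applies. ∎

### 3.3. Shrinkage estimators and mixture priors

Under (1.4) the factor $1+R$ may be unbounded, but it can be absorbed by a change of variables. We show this by integrating a differential inequality along paths, in the manner of Li and Yau (1986).

**Lemma 3.3.** *Under (1.4), there is a bi-Lipschitz bijection $T$ of $\mathbb R^d$ such that*
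$$m(y)\{1+R(y)\}\le C\,m(Ty)\quad\text{for all }y.$$

*Proof.* Put $b=\nabla\log m$ and $F(x)=x-\tau(x)$, and let $L$ be the Lipschitz constant of $F$. Condition (1.4) reads $\|b\|^2+2b\cdot F\le K$. Along any $C^1$ path $\gamma$,
$$\frac d{dt}\log m(\gamma)\le b\cdot\{\gamma'-F(\gamma)\}-\frac{\|b\|^2}2+\frac K2\le\frac{\|\gamma'-F(\gamma)\|^2+K}2.$$
Let $\Phi_t$ be the flow of $F$ and put $T=\Phi_{-1}$. By Gronwall's inequality, $T$ is bi-Lipschitz. The path $\gamma(t)=\Phi_{t-1}(y)+tz$, $0\le t\le1$, joins $Ty$ to $y+z$, and it satisfies $\|\gamma'-F(\gamma)\|\le(1+L)\|z\|$. Hence
$$\log m(y+z)\le\log m(Ty)+K/2+(1+L)^2\|z\|^2/2. \tag{3.5}$$

Fix $y$ and put $\Lambda=\log\{m(Ty)/m(y)\}+K/2$. Taking $z=0$ in (3.5) shows that $\Lambda\ge0$. The function
$$f(z)=\log m(y+z)-\log m(y)+\|z\|^2/2$$
is convex, with $f(0)=0$ and $\nabla f(z)=\delta_\Pi(y+z)-y$. By (3.5) and $f(z)\ge-f(-z)$, we have $|f(z)|\le\Lambda+C\|z\|^2$. Convexity now gives
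$$\|\nabla f(z)\|\le\max_{\|e\|=1}\{f(z+e)-f(z)\}\le2\Lambda+C(1+\|z\|^2).$$
Therefore $1+R(y)\le C(1+\Lambda^2)\le Ce^\Lambda$, with $C$ independent of $y$. This is the assertion. ∎

*Proof of Theorem 1.2.* Necessity is Theorem 2.1. Suppose that $m$ is recurrent.

Under (1.4), Lemmas 3.3 and B.3(2) show that $R$ is finite and $m\kappa$ is recurrent.

Under (1.5), put $\ell(y)=\operatorname{dist}(y,\operatorname{supp}\Pi)$. Since $\ell(x)\le\ell(y)+\|x-y\|$, we have $R(y)\le C\{1+\ell(y)^2\}$. Also $\|\eta-y\|\ge\ell(y)$ almost surely. So $\kappa$ is bounded and $m\kappa$ is recurrent.

In both cases Theorem 1.3 applies. ∎

**Corollary 3.2.** *Let the prior $\Pi$ be a mixture, with an arbitrary mixing measure, of distributions $N_d(0,\Sigma)$ with $\Sigma$ positive semidefinite, or of even log-concave densities. Then $\delta_\Pi$ is admissible if and only if $m$ is recurrent.*

This covers global-local shrinkage priors. It also covers all even densities with convex superlevel sets, since these are mixtures of indicators of symmetric convex sets.

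*Proof.* The estimator $\delta_\Pi(x)$ is a posterior average of the estimators for the components. It suffices to show that each of these has norm at most $\|x\|$, for then (1.4) holds with $\tau=0$.

For $N_d(0,\Sigma)$ the estimator is $\Sigma(I+\Sigma)^{-1}x$. For an even log-concave density, the marginal is even and log-concave, since convolution preserves log-concavity (Prékopa, 1973). The estimator then vanishes at $0$, and its symmetric Jacobian lies between $0$ and $I$. ∎

*Proof of Theorem 1.1.* Combine Corollary 3.2 with Lemma B.3(1). ∎

The next condition, stated directly in terms of $G$, contains both admissibility theorems (Theorems 3.1 and 3.2) of Maruyama and Strawderman (2021).

**Corollary 3.3.** *Under (1.2), $\delta_\Pi$ is admissible if $d\le2$, or if $\int_{[0,t]}G(dg)/(g+1)=O(\log^2t)$ as $t\to\infty$.*

*Proof.* For $d\le2$, (1.3) holds because $m_G$ is bounded. For $d\ge3$ and large $s$,
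$$\int_0^st^{d/2-2}m_G(t)\,dt\le C\int\min\Big\{1,\sqrt{\frac s{g+1}}\Big\}\frac{G(dg)}{g+1}\le C\sum_{j\ge0}2^{-j/2}\log^2(2^{j}s)\le C\log^2s.$$
By the Cauchy–Schwarz inequality,
$$\frac{\log^2s}4=\Big(\int_{\sqrt s}^s\frac{dt}t\Big)^2\le C\log^2s\int_{\sqrt s}^s\frac{dt}{t^{d/2}m_G(t)}.$$
So the tails of the integral in (1.3) do not tend to zero. ∎

*Remark 3.1.* Scale mixtures need not have bounded risk or bounded posterior variance. Let $d\ge3$, and let $G$ put mass $s_n$ at $g=s_n-1$, where $s_1=2$ and $s_{n+1}\ge2s_n$. Then $\int G(dg)/(g+1)=\infty$, while Corollary 3.3 gives admissibility.

Choose $s_{n+1}$ so large that the posterior probability of $\{g+1>s_n\}$ is below $1/2$ for $\|x\|\le ns_n$. This probability tends to $1$ as $\|x\|\to\infty$, so it equals $1/2$ at some $x_n$ with $\|x_n\|>ns_n$. There
$$\|\delta_\Pi(x_n)-x_n\|\ge n/2,\qquad\operatorname{div}\delta_\Pi(x_n)\ge\|x_n\|^2\operatorname{Var}\{(g+1)^{-1}\mid x_n\}\ge n^2/16.$$
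By Lemma B.1(2), $R(x_n)\to\infty$.

For general $G$, (1.3) cannot be replaced by the test $\int_1^\infty dg/\{g\pi(g)\}=\infty$, which is valid for the three-parameter family. Let $d\ge3$, and let $\pi(g)$ equal $g^{1/4}$ on the intervals $[2k,2k+1)$ and $1$ elsewhere. That integral diverges. However, $t^{d/2}m_G(t)\ge t^{5/4}/C$ for large $t$, so the estimator is inadmissible.

*Remark 3.2.* For an $n\times p$ mean matrix $M$ with $p\ge2$ and $n\ge p+2$, Matsuda, Komaki and Strawderman (2023) study the prior density $\det(M^{\mathsf T}M)^{-(n-p-1)/2}\|M\|_F^{-\gamma}$. They ask about admissibility and identify boundedness of $\nabla\log m$ as the obstacle. This density is proportional to
$$\int_0^\infty\int_{\mathbb R^{p\times(n-p-1)}}\exp(-\|MA\|_F^2-\lambda\|M\|_F^2)\,\lambda^{\gamma/2-1}\,dA\,d\lambda,$$
so Corollary 3.2 applies. The determinant factor induces a multiple of Lebesgue measure for $M^{\mathsf T}M$. Hence, for $0<\gamma<p^2+p$, the ball of radius $r$ has prior mass proportional to $r^{p^2+p-\gamma}$. If $p^2+p-2\le\gamma<p^2+p$, it follows that $\int_{\|x\|\le r}m\,dx=O(r^2)$. The estimator is then admissible by Lemma B.3(3).

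*Remark 3.3.* Brown's side condition implies (1.5). Suppose $\|\nabla\log m\|\le K$ on the closed convex hull of the support. Let $p$ be the projection of $x$ onto this hull, and put $\rho(x)=\|x-p\|$. Convexity of $\psi$ and the projection inequality give, respectively, the two bounds
$$-K\rho(x)\le\log m(x)-\log m(p)+\rho(x)^2/2\le0.$$
Both $p$ and $\rho$ are $1$-Lipschitz in $x$. So for unit vectors $e$,
$$e\cdot\nabla\log m(x)\le\log m(x+e)-\log m(x)+\tfrac12\le(K+1)\{1+\rho(x)\},$$
which gives (1.5).

The converse fails. Let $d=1$, and let $\Pi$ put mass $n^c2^{-n}\exp(4^n/18)$ at each of $\pm2^n$, $n\ge1$. With $\theta=2^n$, the ratio of the contributions to $m(x)$ of the atoms at $2\theta$ and $\theta$ is of order $\exp\{\theta(x-4\theta/3)\}$. On the intervals $|x-\theta|\le\theta/3$, which tile a half-line, this gives
$$m(x)\asymp n^c\theta^{-1}e^{\theta^2/18-(x-\theta)^2/2},\qquad|\delta_\Pi(x)-\theta|\le C\theta,$$
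and $|\delta_\Pi(x)-\theta|\le C$ when $|x-\theta|\le\theta/6$. So (1.5) holds, although $\delta_\Pi(x)-x$ is unbounded and the convex hull is $\mathbb R$. The integral of $1/m$ over the $n$th interval is of order $n^{-c}$. Hence $\delta_\Pi$ is admissible exactly when $c\le1$.

### 3.4. On the sharpness of the weight

The first power of the risk in Theorem 1.3 and Corollary 3.1 is the smallest possible.

**Theorem 3.1.** *For every $d\ge1$ there is a spherically symmetric prior with the following properties.*

1. *$d<R(\mu)<\infty$ for all $\mu$, so that $X$ dominates $\delta_\Pi$.*
2. *$m(1+R)^\beta$, and hence $m\kappa^\beta$, is recurrent for every $0\le\beta<1$.*

The proof is in Appendix A. That recurrence of $m$ alone is insufficient goes back to Brown (1979). The point here is the range of $\beta$.

## 4. Concluding remarks

For every prior with finite risk we have
$$m\kappa\text{ recurrent}\ \Longrightarrow\ \delta_\Pi\text{ admissible}\ \Longrightarrow\ m\text{ recurrent},$$
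and the exponent of $\kappa$ cannot be lowered. The two outer conditions coincide under (1.4) or (1.5). In particular, Brown's integral decides admissibility for every Gaussian scale mixture.

Every admissible estimator is generalized Bayes almost everywhere (Brown, 1971). The admissible estimators with $\|\delta(x)\|\le\|x\|$ are therefore exactly those that are generalized Bayes with a recurrent marginal. We do not decide the priors for which $m$ is recurrent and $m\kappa$ is not.

## Appendix A. Proof of Theorem 3.1

### A.1. The prior

Let $Z\sim N(0,1)$. Let $\Omega(z)=E\exp(zU_1)$, where $U$ is uniform on the unit sphere of $\mathbb R^d$. On $[0,\infty)$ we have $\Omega(z)\le e^z$, and $\lambda=\Omega'/\Omega$ increases from $0$ to $1$.

The prior spreads mass $(2\pi)^{d/2}c_ne^{\rho_n^2/2}$ uniformly over the sphere of radius $\rho_n$, $n\ge1$. With $r=\|x\|$ and $S(r)=\sum_nc_n\Omega(\rho_nr)$,
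$$m(x)=e^{-r^2/2}S(r),\qquad\|\delta_\Pi(x)\|=\sum_n\rho_n\lambda(\rho_nr)\frac{c_n\Omega(\rho_nr)}{S(r)}. \tag{A.1}$$
Let $S_n$ be the $n$th partial sum of $S$.

Put $c_1=y_0=1$. Choose $\rho_1\ge32$ with $\lambda(\rho_1)\ge3/4$ and $\rho_1^2P(Z\ge1)>64d$. Given $\rho_k,c_k$ for $k\le n$, define
$$\rho_{n+1}=\exp(y_n^2/4-\rho_ny_n/16),\qquad c_{n+1}=S_n(y_n)/\Omega(\rho_{n+1}y_n),$$
where $y_n$ is so large that
$$y_n\ge\rho_n,\qquad\rho_{n+1}\ge8(y_n+3), \tag{A.2}$$
$$y_n^{d-1}e^{-(y_n-2)^2/2}S_n(y_n)\le\exp\{-(1-1/n)y_n^2/2\}, \tag{A.3}$$
$$\rho_{n+1}^2P(Z\ge y_n-\rho_n/4)>16d. \tag{A.4}$$
Condition (A.3) can be met because $S_n(y)\le e^{\rho_ny}\sum_{k\le n}c_k$. Condition (A.4) can be met because the logarithm of its left side is $\rho_ny_n/8+O(\log y_n)$ as $y_n\to\infty$.

### A.2. Bounds on the estimator

Let $t_n(r)=c_{n+1}\Omega(\rho_{n+1}r)/S_n(r)$. Then $t_n(y_n)=1$ and
$$(\log t_n)'(r)\ge\rho_{n+1}\lambda(\rho_{n+1}r)-\rho_n\lambda(\rho_nr).$$
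The right side is nonnegative for all $r$, and it is at least $\rho_{n+1}/2$ for $r\ge1$. So $t_k(r)\le e^{-\rho_{k+1}/2}$ for $r\le y_k-1$. Since $S=S_n\prod_{k\ge n}(1+t_k)$, we obtain
$$S(r)\le2S_n(r),\qquad\|\delta_\Pi(x)\|\le\rho_n+\sum_{k\ge n}\rho_{k+1}t_k(r)\le2\rho_n\qquad(r\le y_n-1). \tag{A.5}$$
In particular $m$ is finite. For $r\ge y_{n-1}$, the terms with index at least $n$ make up at least half of $S(r)$. By (A.1),
$$\|\delta_\Pi(x)\|\ge3\rho_n/8\qquad(r\ge y_{n-1}). \tag{A.6}$$

### A.3. Bounds on the risk

Projecting $X$ on the direction of $\mu$ (any direction if $\mu=0$) gives $\|X\|\ge\|\mu\|+Z$. Every $\mu$ falls in one of two cases.

* Suppose $y_{n-1}\le\|\mu\|\le\rho_n/4$, or $n=1$ and $\|\mu\|\le1$. The event $\|X\|\ge y_{n-1}$ has probability at least $P(Z\ge1)$. On it the loss is at least $\rho_n^2/64$, by (A.6).
* Suppose $\rho_n/4\le\|\mu\|\le y_n$. The event $\|X\|\ge y_n$ has probability at least $P(Z\ge y_n-\rho_n/4)$. On it the loss is at least $\rho_{n+1}^2/16$, by (A.2) and (A.6).

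By the choice of $\rho_1$ and by (A.4), $R(\mu)>d$ in both cases.

For the upper bound, let $\|\mu\|\le y_n$. By (A.5),
$$E_\mu\|\delta_\Pi\|^2\le4\rho_{n+1}^2+4\sum_{k>n}\rho_{k+1}^2P_\mu(\|X\|>y_k-1).$$
Apply $P_\mu(\|X-\mu\|>s)\le Ce^{s-s^2/2}$ with $s=y_k-1-y_n$. By (A.2), the $k$th term of the sum is at most $C\exp\{(y_n+2-\rho_k/8)y_k\}\le Ce^{-y_k}$. Hence
$$1+R(\mu)\le C\rho_{n+1}^2\le Ce^{y_n^2/2}\qquad(\|\mu\|\le y_n), \tag{A.7}$$
with $C$ independent of $n$. This proves part 1.

### A.4. Recurrence

For $y_n-2\le r\le y_n-1$, (A.3), (A.5) and (A.7) give
$$r^{d-1}m(1+R)^\beta\le C\exp\{-(1-\beta-1/n)y_n^2/2\}\to0.$$
So $\int_1^\infty dr/\{r^{d-1}m(1+R)^\beta\}=\infty$. Part 2 follows from Lemma B.3(1). ∎

## Appendix B. Lemmas

In Lemmas B.1 and B.2, $C$ depends only on $d$.

**Lemma B.1.** *If $R(y)<\infty$, then*

1. $\int V(x,y)\phi(x-y)\,dx\le C\{1+R(y)\}$;
2. $V(x,y)\le C\{1+R(y)\}(1+\|x-y\|)^de^{\|x-y\|^2/2}$ *for all $x$.*

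*Proof.* [Part 1] Integration by parts and the Cauchy–Schwarz inequality give
$$\int\chi_n\operatorname{div}\delta_\Pi\;\phi(x-y)\,dx=\int(\delta_\Pi-y)\cdot\{(x-y)\chi_n-\nabla\chi_n\}\phi(x-y)\,dx\le R(y)^{1/2}(\sqrt d+1/n).$$
Since $\operatorname{div}\delta_\Pi\ge0$, the claim follows from monotone convergence and (3.2).

[Part 2] Put $\epsilon=1/(1+\|x-y\|)$. Let $M$ be the maximum of $\|\delta_\Pi(z)-y\|$ over $\|z-x\|\le\epsilon$, attained at $z_0$. Write $\delta_\Pi(z_0)-y=Me_0$ with $\|e_0\|=1$.

Consider the $z$ with $\|z\|\le\epsilon$ and $z\cdot e_0\ge\|z\|/2$. They form a set of volume at least $\epsilon^d/C$. For such $z$, monotonicity of $\nabla\psi$ gives $z\cdot\{\delta_\Pi(z_0+z)-y\}\ge M\|z\|/2$, and so $\|\delta_\Pi(z_0+z)-y\|\ge M/2$. Also
$$\|z_0+z-y\|^2\le(\|x-y\|+2\epsilon)^2\le\|x-y\|^2+4.$$
Restricting the integral that defines $R(y)$ to these points $z_0+z$, we obtain
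$$M^2\le CR(y)\,\epsilon^{-d}e^{\|x-y\|^2/2}. \tag{B.1}$$

For any unit vector $e$,
$$E[\exp\{\epsilon e\cdot(\eta-y)\}\mid x]=\exp\{\psi(x+\epsilon e)-\psi(x)-\epsilon e\cdot y\}\le\exp(\epsilon M).$$
Thus each coordinate satisfies $P(|\eta_j-y_j|>M+t\mid x)\le2\exp(-\epsilon t)$. It follows that $V(x,y)\le d(2M^2+8\epsilon^{-2})$. Now use (B.1) and $\epsilon^{-2}\le Ce^{\|x-y\|^2/2}$. ∎

The next lemma is a two-weight Poincaré inequality. For $W=Q=1$ it is the known Gaussian inequality with weight $1/(1+\|y\|^2)$; see Bonnefont, Joulin and Ma (2016).

**Lemma B.2.** *Let $W$ and $Q$ be positive continuous functions such that, for all $x,y$,*
$$\int W(z)\phi(z-y)\,dz\le Q(y), \tag{B.2}$$
$$W(x)\le Q(y)(1+\|x-y\|)^de^{\|x-y\|^2/2}. \tag{B.3}$$
*Then every bounded Lipschitz function $u$ satisfies*
$$\inf_{c\in\mathbb R}\int(u-c)^2W\phi\,dx\le CJ,\qquad J=\int\|\nabla u(y)\|^2\frac{Q(y)}{1+\|y\|^2}\,\phi(y)\,dy.$$

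*Proof.* Let $B=\{\|y\|\le2\}$ and $\nu(dx)=W\phi\,dx$. Note that $\nu$ is finite and that $\int_B\|\nabla u\|^2Q\,dy\le CJ$. Write $|A|$ for the volume of a set $A$, and $u_A$ for the Lebesgue average of $u$ over $A$.

We use Lemma 7.16 of Gilbarg and Trudinger (1983). For convex $D\subset B$, a set $A\subset D$ of positive volume, and $z\in D$, it gives
$$|u(z)-u_A|\le C|A|^{-1}\int_D\|\nabla u(y)\|\,\|y-z\|^{1-d}dy.$$
This holds for every $z\in D$, since both sides are continuous in $z$. By the Cauchy–Schwarz inequality,
$$\{u(z)-u_A\}^2\le C|A|^{-2}\int_D\|\nabla u(y)\|^2\|y-z\|^{1-d}dy. \tag{B.4}$$
Averaging over $z\in A'$ shows that
$$(u_{A'}-u_A)^2\le C\int_D\|\nabla u\|^2dy \tag{B.5}$$
whenever $A,A'\subset D$ have volumes bounded below in terms of $d$.

For a unit vector $\omega$, define
$$H_\omega=\{y\in B:y\cdot\omega\ge0\},\qquad A_\omega=\{y\in B:y\cdot\omega\ge1\},$$
$$a(\omega)=u_{A_\omega},\qquad I(\omega)=\int_{H_\omega}\|\nabla u\|^2dy.$$
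Put $\omega_x=x/\|x\|$. Step 1 compares $a(\omega_x)$ with a constant. Steps 2 and 3 compare $u(x)$ with $a(\omega_x)$.

[Step 1] For $\omega\ne\omega'$, let $D=\{y\in B:y\cdot(\omega+\omega')\ge0\}$. This set is convex, lies in $H_\omega\cup H_{\omega'}$, and has volume at least $|B|/2$. The reflection exchanging $\omega$ and $\omega'$ preserves $D$. So $D\cap H_\omega$ and $D\cap H_{\omega'}$ both have volume at least $|B|/4$.

Apply (B.5) along the chain $A_\omega$, $D\cap H_\omega$, $D\cap H_{\omega'}$, $A_{\omega'}$, using the convex sets $H_\omega$, $D$, $H_{\omega'}$ in turn. We obtain
$$\{a(\omega)-a(\omega')\}^2\le C\{I(\omega)+I(\omega')\}.$$
Let $c$ be the $\nu$-average of $a(\omega_x)$. Writing the variance as a double integral gives
$$\int\{a(\omega_x)-c\}^2\nu(dx)\le C\int I(\omega_x)\,\nu(dx)=C\int_B\|\nabla u(y)\|^2\,\nu\{x:x\cdot y\ge0\}\,dy.$$
If $y\in B$ and $x\cdot y\ge0$, then $\phi(x)\le e^2\phi(x-y)$. By (B.2), $\nu\{x:x\cdot y\ge0\}\le e^2Q(y)$. So the last display is at most $CJ$.

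[Step 2] For $x,y\in B$, (B.3) gives $W(x)\le CQ(y)$. By (B.4) with $D=B$,
$$\int_B\{u(x)-a(\omega_x)\}^2\nu(dx)\le C\int_B\int_B\|\nabla u(y)\|^2Q(y)\|y-x\|^{1-d}dy\,dx\le CJ.$$

[Step 3] Outside $B$ we use polar coordinates, with $d\omega$ the counting measure on $\{\pm1\}$ when $d=1$. Put
$$p_\omega(s)=W(s\omega)\phi(s\omega)s^{d-1},\qquad q_\omega(t)=Q(t\omega)\phi(t\omega)t^{d-3}.$$
For almost every $\omega$ and all $s>2$,
$$\{u(s\omega)-a(\omega)\}^2\le2\int_1^2\{u(t\omega)-a(\omega)\}^2dt+2\Big(\int_1^s\|\nabla u(t\omega)\|\,dt\Big)^2. \tag{B.6}$$
We integrate each term against $p_\omega(s)\,ds\,d\omega$.

For $y\in A_\omega$ we have $\|s\omega-y\|^2-s^2\le4-2s$. By (B.3), $\int_2^\infty p_\omega(s)\,ds\le CQ(y)$ for all such $y$. Apply (B.4) with $D=A=A_\omega$ and $z=t\omega$. The first term of (B.6) then contributes at most
$$C\int_B\|\nabla u(y)\|^2Q(y)\int\!\!\int_1^2\|y-t\omega\|^{1-d}dt\,d\omega\,dy\le CJ.$$

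For the second term we use the weighted Hardy inequality of Muckenhoupt (1972). For $f\ge0$ and positive weights $p,q$, it states that
$$\int_1^\infty\Big(\int_1^sf\,dt\Big)^2p(s)\,ds\le4\Gamma\int_1^\infty f^2q\,dt,\qquad\Gamma=\sup_{r>1}\int_r^\infty p\,ds\int_1^r\frac{dt}q.$$
Let $1\le t\le s$. Then $s\le t(1+s-t)$ and $\phi(s\omega)e^{(s-t)^2/2}=\phi(t\omega)e^{-t(s-t)}$. Hence (B.3) gives
$$p_\omega(s)\le t^2q_\omega(t)(1+s-t)^{2d}e^{-t(s-t)}\le Ct^2q_\omega(t)e^{-t(s-t)/2}.$$
It follows that $\int_r^\infty p_\omega\,ds\le Ct\,q_\omega(t)e^{-t(r-t)/2}$ for $1\le t\le r$. Therefore
$$\Gamma\le C\sup_{r>1}\int_1^rte^{-t(r-t)/2}dt\le5C,$$
because the range $t\le r/2$ contributes at most $1$ to the integral and the range $t\ge r/2$ at most $4$. So the second term of (B.6) contributes at most
$$C\int_{\|y\|>1}\|\nabla u(y)\|^2\|y\|^{-2}Q(y)\phi(y)\,dy\le CJ.$$
Steps 1–3 together prove the lemma. ∎

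The last lemma collects standard facts about (1.1).

**Lemma B.3.** *Let $w$ and $w'$ be positive and continuous.*

1. *If $w$ depends only on $r=\|x\|$, it is recurrent if and only if $\int_1^\infty dr/(r^{d-1}w)=\infty$. With $t=r^2$, this reads $\int_1^\infty dt/(t^{d/2}w)=\infty$.*
2. *If $w$ is recurrent and $w'\le C\,w\circ T$ for a bi-Lipschitz bijection $T$, then $w'$ is recurrent.*
3. *If $\int_{\|x\|\le r}w\,dx=O(r^2)$, then $w$ is recurrent.*

*Proof.* [Part 1] Let $\Theta(r)=\int_1^{\max(r,1)}ds/(s^{d-1}w)$. If $\Theta(\infty)=\infty$, take $u_i=\{1-\Theta(\|x\|)/\Theta(i)\}_+$ for $i\ge2$. The integral in (1.1) is then a constant multiple of $1/\Theta(i)$.

Conversely, any ball $B_0$ is met, beyond some radius $r_0>0$, by the rays in a set of directions of positive measure. On each such ray $u_i$ falls from $1$ to $0$. By the Cauchy–Schwarz inequality,
$$\int_{r_0}^\infty|\partial_ru_i|^2r^{d-1}w\,dr\ge\Big(\int_{r_0}^\infty\frac{dr}{r^{d-1}w}\Big)^{-1}.$$
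This rules out (1.1) when $\Theta(\infty)<\infty$.

[Part 2] Use $u_i\circ T$, which equals $1$ on a ball inside $T^{-1}B_0$. The chain rule and a change of variables give $\int\|\nabla(u_i\circ T)\|^2w'\,dx\le C\int\|\nabla u_i\|^2w\,dx$.

[Part 3] Use $u_i=\min\{1,(1-i^{-1}\log\|x\|)_+\}$. Each of the $i$ shells $e^j\le\|x\|\le e^{j+1}$, $0\le j<i$, contributes at most $C/i^2$ to the integral in (1.1). ∎
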